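# Horizon-Dependent Minimax Rates for Risk-Constrained Reinforcement Learning under Gradient Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods for *Constrained Reinforcement Learning* (CRL) have dimension-free global guarantees when the policy class is gradient dominated for every reward function. Montenegro et al. (2024) left open whether such guarantees extend to constraints on *risk measures*. We determine the best rate that any extension can have. With $T\ge2$ decisions per episode and a score of bounded variance, the minimax number of trajectories is $\epsilon^{-2-T/2+o(1)}$ as soon as there is one mean-variance, CVaR, or chance constraint. The lower bound holds for every learner, even when all expected costs are affine in the policy parameters. The upper bound does not depend on the numbers of states, actions, or parameters, and is polylogarithmic in the number of constraints. More generally, if the score has $q$ bounded moments, the optimal exponent is $\max\{2,1+(T+2)/q\}$. Hence the rate $\epsilon^{-2}$ is attainable, up to logarithms, exactly when $q\ge T+2$.

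## 1 Introduction

In CRL (Altman, 1999), an agent minimizes one cost while keeping others below given thresholds. When rare bad outcomes matter, the thresholds are placed on *risk measures* of the cumulative cost, such as the Mean-Variance (MV), the Conditional Value at Risk (CVaR), or the probability of exceeding a level (Chow et al., 2017).

Montenegro et al. (2024) analyze the primal-dual method `C-PG` under *gradient domination* of the Lagrangian. For expected costs and domination exponent $\psi=1$, they report a dimension-free last-iterate sample complexity of $\widetilde{\mathcal O}(\epsilon^{-6})$. Their Remark 3.1 justifies the assumption through policy classes that are gradient dominated whatever the reward. They also extend their algorithms to the three risk measures above, but their Remark 4.1 leaves open whether domination, and with it the guarantee, carries over.

Known results suggest no statistical obstacle. Without constraints, the minimax rate under gradient domination is $\widetilde\Theta(\epsilon^{-2})$ (Cesani et al., 2026). The tabular lower bounds for expected-cost constraints (Vaswani et al., 2022) and for CVaR (Mortensen and Talebi, 2026) also scale as $\epsilon^{-2}$. We show that, with a risk constraint, the horizon enters the exponent.

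**Original Contribution.** Our results are the following.

- In Section 3, we state lower and upper bounds that identify the minimax exponent for every horizon $T\ge2$ and every moment order $q\ge2$.
- In Section 4.1, we construct instances in which every expected cost is affine, while the risk hides a combination lock. Testing a single combination requires learning a parity.
- In Section 4.2, we show that reward-agnostic domination makes all ratios of visitation probabilities linear with bounded norm. This yields a matching algorithm.

Appendix A discusses related works and the origin of the techniques. Appendices B and C contain the proofs.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $(a)^+=\max\{a,0\}$. Vector norms are Euclidean.

**Constrained Markov Decision Processes.** The states form disjoint layers $1,\dots,T+1$. The state and action sets are finite but arbitrarily large. A trajectory $\tau=(s_1,a_1,\dots,s_T,a_T,s_{T+1})$ contains $T$ decisions. For $i=0,\dots,U$, its cumulative cost is $C_i(\tau)=\sum_{t\le T}c_i(s_t,a_t)+c_i(s_{T+1})$, normalized to lie in $[0,1]$.

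**Action-based Policies.** The Markov policies $\pi_v(a|s)>0$ are continuously differentiable in $v$, which ranges over a compact subset $\mathcal V$ of a Euclidean space. We denote the law of $\tau$ by $P_v$ and its expectation by $\mathbb E_v$. For a function $c$ of state-action pairs, let $J_c(v)=\mathbb E_v\sum_{t\le T}c(s_t,a_t)$.

**Risk-Constrained Optimization Problem.** We use the unified risk measure of Bisi et al. (2022), as in Table 2 of Montenegro et al. (2024). That is, $R_i(v)=\min_{\eta\in\mathbb R}\mathbb E_v[h_i(\tau,\eta)]$, with $h_i$ chosen from Table 1.

| Risk measure | $h_i(\tau,\eta)$ |
|---|---|
| Expected cost | $C_i(\tau)$ |
| MV, $\kappa>0$ | $C_i(\tau)+\kappa(C_i(\tau)-\eta)^2$ |
| CVaR, $\beta\in(0,1)$ | $\eta+(C_i(\tau)-\eta)^+/(1-\beta)$ |
| Chance, $\ell\in(0,1]$ | $\mathbb 1\{C_i(\tau)\ge\ell\}$ |

Table 1: The risk measures.

The minimum is attained at some $\eta\in[0,1]$. Let $H\ge1$ be such that, for $\eta\in[0,1]$, each $h_i$ takes values in $[0,H]$ and is $H$-Lipschitz in $\eta$. The *risk-constrained optimization problem* (RCOP), assumed feasible, is

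$$\min_{v\in\mathcal V}R_0(v)\quad\text{s.t.}\quad R_i(v)\le b_i,\quad i\in[U].$$

Let $v^*$ be a solution. We call $v$ an *$\epsilon$-solution* if $R_0(v)\le R_0(v^*)+\epsilon$ and $R_i(v)\le b_i+\epsilon$ for all $i\in[U]$.

**Learning Protocol.** The learner knows everything except the initial distribution and the transitions. It plays $n$ episodes, choosing actions by any randomized rule of its entire history. It then outputs $\widehat v\in\mathcal V$.

## 3 Minimax Sample Complexity of the RCOP

We first state the assumptions (Section 3.1), and then the two bounds (Section 3.2).

### 3.1 Assumptions

**Assumption 3.1** (Reward-Agnostic Gradient Domination)**.** *There is $\alpha>0$ such that, for every $[0,1]$-valued cost function $c$ and every $v\in\mathcal V$,*

$$\|\nabla J_c(v)\|\ge\alpha\Big(J_c(v)-\min_{u\in\mathcal V}J_c(u)\Big).$$

This is the condition in Remark 3.1 of Montenegro et al. (2024), with $\psi=1$ and no bias. It implies their Assumption 3.2 for all expected-cost constraints and all multipliers. A power $\psi>1$ on the left would force every $J_c$ to be constant, as scaling $c$ towards zero shows.

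**Assumption 3.2** (Score Moments)**.** *There are $q\in[2,\infty]$ and $G>0$ such that, for every $v\in\mathcal V$, the random variable $\|\nabla\log P_v(\tau)\|$ has $L^q(P_v)$ norm at most $G$.*

The case $q=2$ is the usual way to bound the variance of REINFORCE-type estimators, as their Assumption 3.4 requires. It covers the risk estimators of their algorithm `C-PGAE` as well.

Fix $T,q,G,\alpha$ and the risk measures. Let $n^*(\epsilon)$ be the least $n$ for which some learner outputs an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying both assumptions.

### 3.2 Sample Complexity Analysis

**Theorem 3.1** (Lower Bound)**.** *Let $T\ge2$, $G\ge\alpha$ and $\theta\in(0,1)$. Suppose that one constraint is of MV, CVaR, or chance type. There are $c,\epsilon_0>0$, depending only on $T$, $\theta$ and that risk measure, such that for all $\epsilon\le\epsilon_0$,*

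$$n^*(\epsilon)\ge c\,\max\left\{\frac1{\epsilon^{2}},\ \frac1\epsilon\Big(\frac{G}{\alpha\,\epsilon^{1/q}}\Big)^{T+2-\theta}\right\}.$$

*The bound holds on instances where $\mathcal V$ is convex, every $J_c$ is affine, and all costs other than that of this constraint are zero.*

**Theorem 3.2** (Upper Bound)**.** *For any risk measures from Table 1,*

$$n^*(\epsilon)=\widetilde{\mathcal O}\Big((1+G/\alpha)^{T+2}\,\epsilon^{-\max\{2,\,1+(T+2)/q\}}\Big).$$

*The hidden factor depends on $T$ and $H$, and polylogarithmically on $1+G/\alpha$, $U$ and $1/\epsilon$.*

Letting $\theta\to0$ gives the exponent.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1,*

$$\lim_{\epsilon\to0}\frac{\log n^*(\epsilon)}{\log(1/\epsilon)}=\max\Big\{2,\ 1+\frac{T+2}{q}\Big\}.$$

Three consequences follow. First, for $q=2$ the exponent is $2+T/2$. The target rate $\epsilon^{-2}$ is therefore out of reach already for $T=2$, and for $T\ge9$ no method can carry the rate $\epsilon^{-6}$ of `C-PG` over to the RCOP. Second, uniformly bounded scores restore the exponent $2$, but the power $T+2$ of $G/\alpha$ cannot be lowered. Third, the lower bound uses only the constraint violation. By Markov's inequality, it also applies to guarantees on the expected violation.

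**Remark 3.1** (Is Gradient Domination Preserved?)**.** *It is not. In the instances of Section 4.1, every parameter with $y=0$ is a stationary point of the risk and is not a minimizer (see Equation (2)). Theorem 3.1 is stronger than this observation, since it also applies to learners that do not follow gradients.*

## 4 Hard Instances and a Matching Algorithm

### 4.1 The Hard Instances

Expected costs depend only on one-step marginals, whereas a risk measure depends on correlations across time. We hide all the unknowns in the correlation between the first and the last cost.

Fix integers $N\ge2$ and $M$, an even integer $r\ge2$, and $p\in(0,1)$. Put $k=N^2$.

**Hidden Data.** The unknowns are a *key* $a^*\in[N]^T$, an *assignment* $\sigma\in\{\pm1\}^{r\times k}$, and *masks* $\omega_t\in\{\pm1\}^M$ for $2\le t\le T$. A *clause* is a tuple $\xi=(l_j,e_j)_{j\in[r]}\in([k]\times\{\pm1\})^r$. Its parity is $\chi_\sigma(\xi)=\prod_j e_j\sigma_{j,l_j}$.

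**States.** A state has type *idle*, *main*, *side* (layer 1 only), or *out* (later layers only). Side states and the main states of layer 2 also contain a clause.

Idle states have sign $z=0$, and all other states have a sign $z\in\{\pm1\}$. The main states of layers $2,\dots,T$ are *masked*: they contain an index $\iota\in[M]$ and a displayed bit $o\in\{\pm1\}$, and their sign is $z=o\,\omega_t(\iota)$. Every other state shows its sign.

**Dynamics.** The initial type is idle, main, or side with probabilities $1-p$, $p/2$, $p/2$.

- Idle and out states have a single action and keep their type.
- In a main state, each action in $[N]$ leads to a main state. In layer 2, an additional action `quit` leads to an out state.
- In a side state, `enter` leads to a main state with the same clause, and `quit` leads to an out state.

All remaining clauses, indices and signs are drawn uniformly and independently, with one exception. If $s_t$ is main and $a_t=a_t^*$, then

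$$z_{t+1}=z_t\quad\text{if }t\ne2,\qquad z_{t+1}=\chi_\sigma(\xi)\,z_t\quad\text{if }t=2. \tag{1}$$

**Cost.** The first step costs $\ell(1+z_1)/4$ and the terminal state costs $\ell(1-z_{T+1})/4$. Here $\ell$ is the chance threshold, and $\ell=1$ for MV and CVaR.

**Policies.** A policy is given by probability vectors $\nu_1,\dots,\nu_T$ on $[N]$ with entries at least $1/(2N)$, and by $y\in[-1,1]^{r\times k}$. Let

$$\zeta_y(\xi)=\frac12+\frac1{4r}\sum_{j=1}^re_jy_{j,l_j}\in\Big[\frac14,\frac34\Big].$$

In a side state, the policy enters with probability $\zeta_y(\xi)$. In a main state of layer $t\ne2$, it samples from $\nu_t$. In a main state of layer 2, it plays

$$\pi(a|s)=\frac{\nu_2(a)}{1+\zeta_y(\xi)},\qquad \pi(\texttt{quit}|s)=\frac{\zeta_y(\xi)}{1+\zeta_y(\xi)}.$$

The mass that quits equals the mass that entered from the side, which keeps the marginals affine. A trajectory that started in a main state still sees the nonlinear factor $1/(1+\zeta_y)$.

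For $q=2$ we will take $p\asymp\epsilon$ and $N\asymp\epsilon^{-1/2}$. There are $N^T$ keys, each needs almost $N^2$ tests, and only one episode in about $1/p$ offers a test. The product is $\epsilon^{-2-T/2}$.

### 4.2 The Algorithm

Call a *node* a reachable state or state-action pair in layers $1,\dots,T$. Reachability does not depend on $v$, because the policies are positive. Let $d_v(x)$ be the probability of visiting node $x$, and let $\phi_v(x)=\alpha^{-1}\nabla\log d_v(x)$.

**Lemma 4.1** (Linear Visitation Ratios)**.** *Under Assumption 3.1, for all $u,v\in\mathcal V$ there is $w$ with $\|w\|\le1$ such that*

$$d_u(x)=d_v(x)\big(1+\langle w,\phi_v(x)\rangle\big)\quad\text{for every node }x.$$

The learner does not know $\phi_v$, but it does know $\rho_v(s)=\alpha^{-1}\sum_a\|\nabla\pi_v(a|s)\|$. For $\epsilon\in(0,1)$, set

$$D=1+4TG/\alpha,\qquad\bar\gamma=D\epsilon^{-1/q},\qquad I=\lceil\log_2\bar\gamma\rceil,\qquad B=(3I\bar\gamma)^T.$$

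**Exploration.** For $j\in[I]$, let $\mathcal V_j(s)=\{v\in\mathcal V:\rho_v(s)\le2^j\}$. Define $\mu_j(a|s)\propto\max_{v\in\mathcal V_j(s)}\pi_v(a|s)$, taking $\mu_j(\cdot|s)$ uniform if the set is empty. Collect $\tau_1,\dots,\tau_n$ with the Markov policy $\mu=I^{-1}\sum_j\mu_j$.

**Estimators.** Let $W_v(\tau)=\prod_t\pi_v(a_t|s_t)/\mu(a_t|s_t)$ and $\overline W_v=\min\{W_v,B\}$. With $\mathcal G=\epsilon\mathbb Z\cap[0,1]$, define

$$\widehat R_i(v)=\min_{\eta\in\mathcal G}\frac1n\sum_{j=1}^nh_i(\tau_j,\eta)\,\overline W_v(\tau_j).$$

Output a minimizer $\widehat v$ of $\widehat R_0$ subject to $\widehat R_i\le b_i+2H\epsilon$ for $i\in[U]$, or any point if this problem is infeasible. We prove that $\widehat v$ is a $6H\epsilon$-solution with probability at least $2/3$.

## 5 Conclusions

Reward-agnostic gradient domination is enough for dimension-free learning under risk constraints. Under a variance bound, however, each decision in the horizon costs a factor $\epsilon^{-1/2}$. Our results concern action-based policies and domination without bias. The upper bound is statistical: it explores outside the policy class and solves a nonconvex empirical problem. The best rates for efficient algorithms and for parameter-based exploration remain open.

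# Appendix

## A Related Works

**Rates under Gradient Domination.** For expected costs, Mondal and Aggarwal (2024) improve the last-iterate sample complexity with general parameterizations. Fatkhullin et al. (2025) treat constrained problems with hidden convexity. The closest lower bounds we know are $\Omega(\epsilon^{-2})$ for trajectories (Cesani et al., 2026) and $\Omega(\epsilon^{-3})$ for learners that see only stochastic gradients (Masiha et al., 2026). Neither exponent depends on the horizon.

**Risk-Constrained Reinforcement Learning.** Huang et al. (2021) show that Markov coherent risks need not be gradient dominated. This is a statement about the landscape of a nested risk, and does not bound the number of samples. Wang et al. (2024) obtain global convergence by assuming guarantees in an MDP augmented with the accumulated reward. Lee et al. (2025) constrain risks of the occupancy measure, which depend only on one-step marginals. The exponential lower bound of Fei et al. (2020) for the entropic risk reflects the range of the exponential utility, whereas our integrands are bounded by a constant.

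**Techniques.** Combination locks hidden in rich observations appear in Krishnamurthy et al. (2016) and Jia et al. (2023). The local independence of random parities is standard (e.g., Schoenebeck, 2008). What we add is an embedding of both that keeps every expected cost affine. Each $\mu_j$ is a normalized maximum likelihood distribution (Shtarkov, 1987), and its normalizer is akin to coverability (Xie et al., 2023). We also use truncated importance sampling (Ionides, 2008), classical symmetrization and chaining, and the disambiguation lemma of Alon et al. (2021).

## B Proofs

### B.1 Proof of Theorem 3.1

Take the instances of Section 4.1, with $r$ the least even integer such that $\theta r/2\ge T+3$. Set all other costs and thresholds to zero. Write $C$, $R$ and $b$ for the cost, risk and threshold of the remaining constraint.

**Part I: the assumptions.** The policies ignore signs and indices, and flipping all signs preserves the law of a trajectory. Hence, given the type, clause and action in a layer, the displayed sign and the index are uniform. It therefore suffices to compute the probabilities of types, clauses and actions.

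In layer 1, these probabilities are affine in $(\nu,y)$. In layer 2, relative to the uniform law on clauses, the main states have density $\frac p2(1+\zeta_y(\xi))$. Their pairs with $a\in[N]$ and with `quit` thus have densities $\frac p2\nu_2(a)$ and $\frac p2\zeta_y(\xi)$. The out states of layer 2 have mass $p/4$. In every later layer, main and out states each have mass $p/2$. So every $J_c$ is affine.

Let $\Delta=\sqrt{2T+4}$ and use the parameter

$$v=\frac1{\alpha\Delta}\Big(\nu_1,\dots,\nu_T,\frac y{\sqrt{rk}}\Big),$$

with gradients taken in the affine hull of $\mathcal V$. The convex set $\mathcal V$ has diameter at most $1/\alpha$. Thus $J_c(v)-J_c(u)=\langle\nabla J_c(v),v-u\rangle\le\|\nabla J_c(v)\|/\alpha$, which is Assumption 3.1.

We have $\|\nabla\log\nu_t(a)\|\le2N\alpha\Delta$ and $\|\nabla\zeta_y(\xi)\|=N\alpha\Delta/4$. Each step therefore has score at most $3N\alpha\Delta$, and idle trajectories have score zero. Assumption 3.2 holds with

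$$N=\Big\lfloor\frac{G\,p^{-1/q}}{3T\Delta\,\alpha}\Big\rfloor .$$

**Part II: the risk.** Say that an episode *opens the lock* if it starts in a main state and plays $a^*$. In such an episode, $z_1z_{T+1}=\chi_\sigma(\xi)$. In any other non-idle episode, some sign is redrawn. Hence

$$Z(v):=\mathbb E_v[z_1z_{T+1}]=\frac p2\prod_{t=1}^T\nu_t(a_t^*)\cdot\mathbb E_\xi\Big[\frac{\chi_\sigma(\xi)}{1+\zeta_y(\xi)}\Big]. \tag{2}$$

Since $r\ge2$, averaging over the $e_j$ shows that $Z$ and $\nabla Z$ vanish at $y=0$.

The cost equals $0$ and $\ell$ with the same probability $\varpi=(p-Z(v))/4\le p/2$, and equals $\ell/2$ otherwise. For any law of this form,

$$R=R^\circ+c_R\,\varpi. \tag{3}$$

Here $(R^\circ,c_R)$ is $(\frac12,\frac\kappa2)$ for MV and $(0,1)$ for chance. For CVaR it is $(\frac12,\frac1{2(1-\beta)})$, provided $\varpi\le\min\{\beta,1-\beta\}$.

When $y=\sigma$, the variables $e_j\sigma_{j,l_j}$ are independent uniform signs. Using $1/x=\int_0^\infty e^{-tx}dt$ and the evenness of $r$, the expectation in (2) equals

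$$A_r=\int_0^\infty e^{-3t/2}\sinh\Big(\frac t{4r}\Big)^r dt>0.$$

Let $c_0=2^{-T-2}A_r$. Choosing also $\nu_t(a_t^*)\ge1/2$ for all $t$ gives $Z(v)\ge2pc_0$. Now set

$$p=\frac{4\epsilon}{c_Rc_0},\qquad b=R^\circ+\frac{c_R(p-2pc_0)}4.$$

For small $\epsilon$, the problem is well defined and feasible, and $b$ does not depend on the hidden data. By (3), every $\epsilon$-solution has $Z(v)\ge pc_0$. By (2), it satisfies

$$\prod_t\nu_t(a_t^*)\ge c_0. \tag{4}$$

A given $v$ satisfies (4) for at most $1/c_0$ keys.

**Part III: indistinguishability.** Draw the hidden data uniformly. Let $\mathbb P$ be the joint law of $a^*$ and the learner's transcript, including its output. Let $\mathbb P_0$ be the same law when rule (1) is removed. Under $\mathbb P_0$, the key is independent of the transcript.

Call a nonempty collection of clauses *even* if, for each $j$, every value of $l_j$ occurs an even number of times in it. Let $\mathcal E$ be the event that an index repeats within a layer, or that some of the lock-opening episodes have an even collection of clauses. We claim that $\mathbb P$ and $\mathbb P_0$ agree outside $\mathcal E$.

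Fix a key and a transcript outside $\mathcal E$. The learner's own probabilities cancel in the likelihood ratio. Given $(\sigma,\omega)$, each episode contributes the factor

$$\prod_{t=1}^T(1+\gamma_tz_tz_{t+1}),$$

where $\gamma_t$ is the multiplier in (1) when that rule applies, and $\gamma_t=0$ otherwise.

No index repeats, so the mask bits involved are independent across layers and episodes. Expand the product over subsets of $[T]$. A nonempty proper subset with nonzero coefficient contains a maximal run of consecutive steps with an endpoint in one of the layers $2,\dots,T$. The state at that endpoint is masked, and its sign appears exactly once in the term. The term therefore vanishes when we average over the masks.

Only the empty and the full subsets survive, so the likelihood ratio is

$$\mathbb E_\sigma\prod_{\text{lock-opening episodes}}\big(1+\chi_\sigma(\xi)z_1z_{T+1}\big).$$

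A nonempty product of parities has mean zero unless its clauses are even. The ratio thus equals $1$, which proves the claim. Consequently,

$$\mathbb P(\text{the output satisfies (4)})\le\frac1{c_0N^T}+\mathbb P_0(\mathcal E). \tag{5}$$

**Part IV: bounding $\mathbb P_0(\mathcal E)$.** Let $m=N^{2-\theta}$ and suppose $n\le mN^T/(4p)$. An index repeats with probability at most $Tn^2/M$, and we choose $M$ to make this at most $1/100$.

The expected number of episodes starting in a main state is $np/2\le mN^T/8$. Since $a^*$ is independent of the transcript, the expected number of lock-opening episodes is at most $m/8$. With probability at least $3/4$, these two numbers are at most $mN^T$ and $m$, respectively.

The clauses of the episodes starting in a main state are independent and uniform. If $s$ of them are even, then for each $j$ their values $l_j$ can be matched in equal pairs. This has probability at most $(s^{s/2}k^{-s/2})^r$. Among the first $\lfloor mN^T\rfloor$ such episodes, an even collection of size at most $m$ therefore exists with probability at most

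$$\sum_{1\le s\le m}N^{(T+2)s}(s/k)^{rs/2}\le\sum_{s\ge1}N^{s(T+2-\theta r/2)}\le\frac2N .$$

So (5) is below $2/3$ once $N\ge N_0(T,\theta)$, and the learner fails on some instance. This gives $n^*(\epsilon)>N^{T+2-\theta}/(4p)$, which is the second term of the theorem. If $N<N_0$, that term is $\mathcal O(1/\epsilon)$ and follows from Part V.

**Part V: the term $\epsilon^{-2}$.** Take one initial state with actions $a=\pm1$, and a single action in all later states. Let $\pi_v(a)=\frac12+\frac{a\alpha v}4$ for $|v|\le\frac1{2\alpha}$. Every $J_c$ is affine, the diameter is $1/\alpha$, and the score is at most $\alpha\le G$.

Fix a small constant $\varpi_0>0$ and a hidden sign $\sigma$. After action $a$, let the terminal cost be $0$ and $\ell$ with probability $\varpi_0-8a\sigma\epsilon/c_R$ each, and $\ell/2$ otherwise. By (3), $R(v)=R^\circ+c_R\varpi_0-4\sigma\alpha v\epsilon$. With $b=\min_vR(v)$, every $\epsilon$-solution has the sign of $\sigma$. Each episode contributes $\mathcal O(\epsilon^2)$ to the Kullback-Leibler divergence between the two instances. Pinsker's inequality gives $n=\Omega(\epsilon^{-2})$. ∎

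### B.2 Proofs of Lemma 4.1 and Theorem 3.2

*Proof of Lemma 4.1.* Assumption 3.1 is unchanged by shifting $c$ or scaling it by a positive number, so it holds for every real-valued $c$. Consider the set

$$\big\{\big(d_v(x)\langle w,\phi_v(x)\rangle\big)_x:\|w\|\le1\big\},$$

with $x$ ranging over reachable state-action pairs. It is compact, convex and symmetric, and its support function is $c\mapsto\|\nabla J_c(v)\|/\alpha$. By the assumption, this function dominates $\langle c,d_v-d_u\rangle$. By separation and symmetry, the set contains $d_u-d_v$. Summing over actions gives the identity for states. ∎

For the analysis, define

$$\Gamma_v(\tau)=1+\sum_{t=1}^T\big(\|\phi_v(s_t)\|+\|\phi_v(s_t,a_t)\|+\rho_v(s_t)\big),\qquad\Psi=(3I)^TD^{T+2}\epsilon^{-(\frac{T+2}q-1)^+}.$$

**Lemma B.1** (Truncated Weights)**.** *For every $v$ and every $[0,1]$-valued function $h$ of the trajectory,*

$$\mathbb E_vh-\epsilon\le\mathbb E_\mu[h\overline W_v]\le\mathbb E_vh,\qquad\mathbb E_\mu[\overline W_v\Gamma_v]\le D,\qquad\mathbb E_\mu[\overline W_v^2\Gamma_v^2]\le\Psi .$$

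*Proof.* We have $\alpha\phi_v(x)=\mathbb E_v[\nabla\log P_v(\tau)\mid\tau\text{ visits }x]$ and $\rho_v(s)=\sum_a\pi_v(a|s)\|\phi_v(s,a)-\phi_v(s)\|$. By Jensen's inequality, the three terms of each summand of $\Gamma_v$ have $L^q(P_v)$ norms at most $G/\alpha$, $G/\alpha$ and $2G/\alpha$. Hence $\|\Gamma_v\|_{L^q(P_v)}\le D$ and $P_v(\Gamma_v>\bar\gamma)\le\epsilon$.

Fix a reachable state $s$ with $\mathcal V_j(s)\ne\emptyset$. Let $u$ minimize $d_u(s)$ over this compact set. For $v\in\mathcal V_j(s)$, Lemma 4.1 gives $w$ in the unit ball such that

$$\pi_v(a|s)=\pi_u(a|s)+\frac{d_u(s)}{d_v(s)}\,\frac{\langle w,\nabla\pi_u(a|s)\rangle}\alpha\le\pi_u(a|s)+\frac{\|\nabla\pi_u(a|s)\|}\alpha .$$

The normalizer of $\mu_j(\cdot|s)$ is therefore at most $1+\rho_u(s)\le1+2^j$. If $\rho_v(s)\le2^I$, the least $j$ with $v\in\mathcal V_j(s)$ then yields

$$\pi_v(a|s)\le3I\max\{1,\rho_v(s)\}\,\mu(a|s).$$

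It follows that $W_v\le(3I\Gamma_v)^T\le B$ on $\{\Gamma_v\le\bar\gamma\}$. A change of measure gives the first two claims.

For the third, $\overline W_v\le(3I\min\{\Gamma_v,\bar\gamma\})^T$ everywhere, so

$$\mathbb E_\mu[\overline W_v^2\Gamma_v^2]\le(3I)^T\,\mathbb E_v\big[\min\{\Gamma_v,\bar\gamma\}^T\,\Gamma_v^2\big].$$

The last expectation is at most $D^{T+2}$ if $q\ge T+2$, and at most $\bar\gamma^{T+2-q}D^q$ otherwise. ∎

The features $\phi_v$ change with $v$, so covering bounds for a single linear class do not apply directly. The next lemma approximates each $\overline W_v$ from below, accurately wherever its own features are small.

**Lemma B.2** (Lower Approximations)**.** *Fix $2n$ trajectories of positive probability and an integer $K\ge1$. There is a set $\mathcal F_K$ of nonnegative functions on them, with $\log|\mathcal F_K|\le C_TK^2\log^2(2nK)$, such that every $v$ has some $f\in\mathcal F_K$ with*

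$$(1-\Gamma_v/K)\,\overline W_v\le f\le\overline W_v .$$

*The constant $C_T$ depends only on $T$.*

*Proof.* Let $L=6TK$ and $\bar d(x)=\max_ud_u(x)$. Let $\mathcal X$ consist of the triples $(x,\gamma,g)$ in which $x$ is a node of one of the trajectories, $\gamma\in[K]$, and $g\in\{j\bar d(x)/L^2:j\in[L^2]\}$. Then $|\mathcal X|\le4TnKL^2$. Define partial functions on $\mathcal X$ by

$$Q_v(x,\gamma,g)=\begin{cases}1&\text{if }\|\phi_v(x)\|\le\gamma\text{ and }|d_v(x)/g-1|\le\gamma/L,\\0&\text{if }|d_v(x)/g-1|>2\gamma/L,\\\text{undefined}&\text{otherwise.}\end{cases}$$

Suppose that these functions shatter $m$ triples $(x_i,\gamma_i,g_i)$, and let $v$ realize the all-ones pattern. Put

$$F_i(w)=\frac L{\gamma_i}\Big|\frac{d_v(x_i)(1+\langle w,\phi_v(x_i)\rangle)}{g_i}-1\Big|,\qquad\psi_i=\frac{L\,d_v(x_i)}{\gamma_ig_i}\,\phi_v(x_i).$$

Each $F_i$ is a 1-Lipschitz function of $\langle w,\psi_i\rangle$, and $\|\psi_i\|\le2L$. By shattering and Lemma 4.1, every sign vector $e$ has a $w$ in the unit ball with $e_i(F_i(w)-3/2)\ge1/2$ for all $i$.

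The contraction lemma states that composing each coordinate with a 1-Lipschitz function does not increase a Rademacher average (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). For uniform $e$, it gives

$$\frac m2\le\mathbb E\sup_{\|w\|\le1}\sum_ie_iF_i(w)\le\mathbb E\Big\|\sum_ie_i\psi_i\Big\|\le2L\sqrt m .$$

So $m\le16L^2$. By Lemma C.1, a family of total functions of the stated size contains an extension of every $Q_v$.

For a member $Q$ of this family, let $d^-(x)$ be the maximum of $g(1-2\gamma/L)$ over the triples with $Q(x,\gamma,g)=1$. Let $d^+(x)$ be the minimum of $g(1+2\gamma/L)$ over the same triples. If there are none, set $d^-(x)=0$ and $d^+(x)=\infty$. Let $\mathcal F_K$ consist of the functions

$$f_Q(\tau)=\min\Big\{B,\ \prod_{t=1}^T\frac{d^-(s_t,a_t)}{d^+(s_t)\,\mu(a_t|s_t)}\Big\}.$$

Suppose $Q$ extends $Q_v$. Wherever $Q=1$, the value of $Q_v$ is not $0$. Hence $d^-\le d_v\le d^+$ at every node, and $f_Q\le\overline W_v$.

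The other inequality is trivial if $\Gamma_v(\tau)\ge K$. Otherwise, let $\gamma=\lfloor\Gamma_v(\tau)\rfloor$. Each node $x$ of $\tau$ has $\|\phi_v(x)\|\le\gamma$, so Lemma 4.1 gives $\bar d(x)\le(1+K)d_v(x)$. Rounding $d_v(x)$ up to the grid produces $g$ with

$$|d_v(x)/g-1|\le(1+K)/L^2\le\gamma/L.$$

Thus $Q(x,\gamma,g)=1$, and both $d^-(x)/d_v(x)$ and $d_v(x)/d^+(x)$ are at least $1-3\gamma/L$. Therefore $f_Q(\tau)\ge(1-3\gamma/L)^{2T}\overline W_v(\tau)\ge(1-\Gamma_v(\tau)/K)\overline W_v(\tau)$. ∎

**Lemma B.3** (One-Sided Uniform Bound)**.** *Let $h$ be $[0,1]$-valued and $\delta\in(0,1)$. Put*

$$m=\lceil\log_2(6D/\epsilon)\rceil,\qquad A=C_T\log^2(2^{m+1}n),\qquad t=2A+\log(2m/\delta).$$

*If $n\ge100m^2t\Psi/\epsilon^2$, then with probability at least $1-\delta$,*

$$\mathbb E_\mu[h\overline W_v]\le\frac1n\sum_{j=1}^n(h\overline W_v)(\tau_j)+3\epsilon\quad\text{for all }v\in\mathcal V .$$

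*Proof.* Draw an independent sample $\tau'_1,\dots,\tau'_n$ from $\mu$. Write $\mathbb E_n$ and $\mathbb E_n'$ for the two empirical averages. For fixed $v$, Lemma B.1 and the inequalities of Chebyshev and Markov show that, with probability at least $1/2$,

$$\mathbb E_n'[h\overline W_v]\ge\mathbb E_\mu[h\overline W_v]-\epsilon,\qquad\mathbb E_n'[\overline W_v\Gamma_v]\le6D,\qquad\mathbb E_n'[\overline W_v^2\Gamma_v^2]\le6\Psi. \tag{6}$$

Apply this to a violating $v$ chosen from the first sample. It then suffices to bound by $\delta/2$ the probability that some $v$ satisfies both (6) and $(\mathbb E_n'-\mathbb E_n)[h\overline W_v]>2\epsilon$.

Condition on the unordered pairs $\{\tau_j,\tau_j'\}$, and fix the sets of Lemma B.2 for these trajectories. For each $v$, let $f_0=0$, and let $f_k$ be the pointwise maximum of its approximations in $\mathcal F_2,\mathcal F_4,\dots,\mathcal F_{2^k}$. Since $\Gamma_v\ge1$, the increments $\Delta_k=f_k-f_{k-1}$ satisfy

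$$0\le\Delta_k\le2^{1-k}\,\overline W_v\Gamma_v,\qquad k\in[m].$$

As $v$ varies, $\Delta_k$ takes at most $\exp(2A4^k)$ values.

For a fixed increment, the variables $Y_j=(h\Delta_k)(\tau_j')-(h\Delta_k)(\tau_j)$ are independent and symmetric, and $Y_j^+\le\Delta_k(\tau_j')$. Let $\lambda=\sqrt{t/(24n\Psi)}$. Apply Lemma C.2 with parameters $4^k\lambda$ and $4^kt$, and take a union bound. With probability at least $1-\delta/2$, all increments at all levels satisfy

$$(\mathbb E_n'-\mathbb E_n)[h\Delta_k]\le4^k\lambda\,\mathbb E_n'[\Delta_k^2]+\frac t{n\lambda}.$$

If $v$ satisfies (6), the right side is at most $24\lambda\Psi+t/(n\lambda)\le10\sqrt{t\Psi/n}$. Finally, $0\le\overline W_v-f_m\le2^{-m}\overline W_v\Gamma_v$, so

$$(\mathbb E_n'-\mathbb E_n)[h\overline W_v]\le6D\,2^{-m}+10m\sqrt{t\Psi/n}\le2\epsilon .\qquad∎$$

*Proof of Theorem 3.2.* Take $\delta=1/(6(U+1)|\mathcal G|)$. The hypothesis of Lemma B.3 holds for some $n=\widetilde{\mathcal O}(\Psi/\epsilon^2)$. Apply Lemmas B.1 and B.3 to each function $h_i(\cdot,\eta)/H$ with $\eta\in\mathcal G$. With probability at least $5/6$,

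$$R_i(v)\le\widehat R_i(v)+4H\epsilon\quad\text{for all }i\text{ and }v. \tag{7}$$

For the fixed parameter $v^*$, the variables $h_i\overline W_{v^*}/H$ have second moment at most $\Psi$ and are bounded by $B\le\Psi/\epsilon$. Bernstein's inequality bounds the upward deviations of their averages by $\epsilon$, simultaneously, with probability at least $5/6$. Rounding the optimal $\eta$ to $\mathcal G$ costs at most $H\epsilon$. On this event,

$$\widehat R_i(v^*)\le R_i(v^*)+2H\epsilon\quad\text{for all }i. \tag{8}$$

By (8), $v^*$ is feasible for the empirical problem. By (7) and (8), $\widehat v$ is a $6H\epsilon$-solution. Replacing $\epsilon$ by $\epsilon/(6H)$ and substituting the value of $\Psi$ gives the theorem. ∎

## C Technical Lemmas

A class of partial $\{0,1\}$-valued functions *shatters* a set if every labeling of the set is realized by a member defined on all of it.

**Lemma C.1** (Alon et al., 2021)**.** *Suppose a nonempty class of partial functions on a finite set $\mathcal X$ shatters no set of size greater than $d$. Then some family of at most $(|\mathcal X|+1)^{d\log_2(|\mathcal X|+1)}$ total functions contains an extension of every member.*

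*Proof.* We recall their argument. The *strength* of a class is the number of sets it shatters, which is initially at most $(|\mathcal X|+1)^d$. For any $x$, the strengths of the subclasses with values $0$ and $1$ at $x$ sum to at most the strength of the class. Indeed, a set shattered by either subclass omits $x$, and a set shattered by both is still shattered by the class after adding $x$.

Given a member $Q$, scan $\mathcal X$ in a fixed order while maintaining a current class. Label $x$ with the value whose subclass is stronger, breaking ties by $0$. If $Q(x)$ is defined and differs, correct the label and pass to the subclass with value $Q(x)$ at $x$.

Each correction at least halves the strength, which stays positive. There are thus at most $d\log_2(|\mathcal X|+1)$ corrections, and their positions determine the resulting extension. ∎

**Lemma C.2.** *Let $Y_1,\dots,Y_n$ be independent and symmetric, and let $\lambda,t>0$. With probability at least $1-e^{-t}$,*

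$$\sum_jY_j\le\lambda\sum_j(Y_j^+)^2+t/\lambda .$$

*Proof.* On $[0,\infty)$, the function $\log(2-e^{-y})$ starts at $0$ with slope $1$ and has second derivative at least $-2$. Hence $e^{y-y^2}+e^{-y}\le2$ for $y\ge0$. By symmetry, $\mathbb E\exp(\lambda Y_j-\lambda^2(Y_j^+)^2)\le1$. Independence and Markov's inequality give the claim. ∎
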